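\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{setting}{Setting}
\renewcommand{\thesetting}{\Alph{setting}}
\setlist[enumerate]{label=(\roman*),itemsep=2pt,topsep=3pt}

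\title{Doob's $h$-Transform for Infinite-Dimensional Diffusion Models\\ with Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model for a prior on a function space is adapted to a Bayesian inverse problem by adding a guidance term to its drift. Baker, Denker and Frellsen identified this term with Doob's $h$-transform for priors that are supported in a Cameron--Martin ball or have a regular density with respect to a Gaussian measure. We remove all assumptions on the prior and all regularity assumptions on the likelihood. Whenever $h$ exists, the difference between the conditional and the unconditional score lies in the Cameron--Martin space at almost every time, equals the Cameron--Martin gradient of $\log h$, and has energy bounded by the relative entropy of the posterior. This is sharp: the gradient can fail to exist on any prescribed null set of times, and no moment condition weaker than an exponential one makes $h$ continuous along the Cameron--Martin space. For every prior we also find the limit of the guided sampler started from unconditional noise. It can differ from the posterior even when the prior is Gaussian. Finally, we give exact error formulas for learned and discretised guidance, and a Poincar\'e criterion under which they contain no irreducible error.
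\end{abstract}

\section{Introduction}

When the unknown of an inverse problem is a coefficient or an initial state of a partial differential equation, the prior and the posterior are measures on a function space \citep{stuart}. Score-based diffusion models (SDMs) can represent such priors \citep{pidstrigach}. Since training is expensive, one wants to keep the trained score and account for an observation through an additional drift, the \emph{guidance term}.

\citet[Theorems 3.1 and 3.2]{baker} describe this drift by an infinite-dimensional Doob $h$-transform. They work under one of two hypotheses:
\begin{itemize}[itemsep=2pt,topsep=3pt,leftmargin=3em]
\item[(S1)] the prior is supported in a ball of the Cameron--Martin space of the noise;
\item[(S2)] the prior has a density proportional to $e^{-\Psi}$ with respect to a Gaussian measure, where $\Psi$ is bounded below, grows at most quadratically and has a Lipschitz gradient, and the log-likelihood is continuously differentiable.
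\end{itemize}
This is the most general conditioning theorem for these models that we know of, and later work relies on it \citep{rowbottom}. Earlier, \citet{baldassari} worked with the conditional score directly, and \citet{yao} studied guidance for data in the Cameron--Martin space. The $h$-transform of \citet{pieper} starts from a different reference process and requires a target dominated by a Gaussian measure. \citet{greco} identifies the unconditional score with a Malliavin derivative when the data have finite entropy relative to the Gaussian noise.

The differentiability statements in these works rest on a dominating Gaussian measure. Sparsity-promoting, heavy-tailed and hierarchical priors do not come with such a measure, and for a prior learned from data its existence cannot be checked. Without it there is no formula for $h$ to differentiate. The obstacle is real: we will see that $h$ can be discontinuous at almost every point, even when the observation is a single coordinate with Gaussian noise.

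We therefore construct the guidance term first, from the martingale of likelihood ratios, and show afterwards that it is a gradient. The tools for this are classical. They are the innovation process of filtering theory \citep{fkk}, the view of a diffusion model as stochastic localisation \citep{eldan,montanari}, and F\"ollmer's use of Girsanov's theorem and entropy in time reversal \citep{follmer,fw,cattiaux}.

\paragraph{Contributions}
Our main result, Theorem~\ref{thm:main}, gives the $h$-transform and the score decomposition for \emph{every} prior and \emph{every} measurable likelihood, together with a dimension-free bound on the guidance term. Its only hypothesis is necessary for $h$ to exist. Theorem~\ref{thm:sharp} shows that its notion of derivative cannot be replaced by a Fr\'echet derivative and that its exceptional times cannot be removed.

Two points in the statement of \citet{baker} need adjusting, already under their hypotheses. The derivative has to be taken along the Cameron--Martin space, and the initial law has to be conditioned too. Theorem~\ref{thm:init} determines, for every prior, what the sampler converges to if the initial law is left unconditioned.

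Theorem~\ref{thm:defect} expresses the errors of learned and of discretised guidance through a single number, and Theorem~\ref{thm:exact} shows that this number vanishes for a class of priors much larger than (S1) and (S2). Proposition~\ref{prop:sgt} extends supervised guidance training in the Cameron--Martin norm to all priors.

\section{Background and Setup}

\subsection{Bayesian Inverse Problems}
Let $\Hs$ be a separable infinite-dimensional real Hilbert space. A \emph{prior} $\pi$ is any Borel probability measure on $\Hs$. We write $\pi^y$ for the conditional law of the unknown given an observation $Y=y$. Usually
\begin{equation}\label{eq:bayes}
\frac{\dd\pi^y}{\dd\pi}(x)=\xi^{-1}\exp(-\Phi(x,y)),\qquad \xi=\int \exp(-\Phi(x,y))\,\pi(\dd x)\in(0,\infty),
\end{equation}
for a measurable potential $\Phi$ \citep{stuart}. We assume \eqref{eq:bayes} only where we say so. Except in Section~\ref{sec:sgt}, $y$ is fixed, and $\pi^y$ is simply a second probability measure on $\Hs$.

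\subsection{Diffusion Models on a Hilbert Space}\label{sec:setup}
Let $C$ be an injective trace-class covariance operator with eigenpairs $(\lambda_i,e_i)$. Its Cameron--Martin space $U=C^{1/2}\Hs$ has the orthonormal basis $\eb_i=\sqrt{\lambda_i}e_i$. We use the coordinates $x_i=\langle x,e_i\rangle/\sqrt{\lambda_i}$ for all $x\in\Hs$, so that $\|x\|_U^2=\sum_i x_i^2$, and we write $\Pi_n$ for the projection onto the first $n$ of them. The coordinates $W_i$ of a $C$-Wiener process $W$ are independent standard Brownian motions, and $\int\langle w,\dd W\rangle_U$ stands for $\sum_i\int w_i\,\dd W_i$.

Let $\PP$ be the law of the forward process
\begin{equation}\label{eq:forward}
\dd X_t=-\tfrac12X_t\,\dd t+\dd\widetilde W_t,\qquad X_0\sim\pi,\qquad t\ge0,
\end{equation}
driven by a $C$-Wiener process independent of the unknown and of the observation. Let $\pi_t=\Law(X_t)$ and
\[
a_t=e^{-t/2},\qquad \sigma_t^2=1-e^{-t},\qquad \beta_t=a_t/\sigma_t^2 .
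\]
The variable $G_t=(X_t-a_tX_0)/\sigma_t$ has law $\Nn(0,C)$ and is independent of $X_0$. We define the score by
\begin{equation}\label{eq:score}
s(t,x)=-\sigma_t^{-1}\,\E[G_t\mid X_t=x].
\end{equation}
This requires no moments of $\pi$. If $\pi$ has a mean, it equals the score $-\sigma_t^{-2}(x-a_t\E[X_0\mid X_t=x])$ of \citet{pidstrigach}. For a horizon $T$, the time reversal $Z_r=X_{T-r}$ satisfies
\begin{equation}\label{eq:reverse}
\dd Z_r=\big[\tfrac12Z_r+s(T-r,Z_r)\big]\dd r+\dd W_r,\qquad Z_0\sim\pi_T,
\end{equation}
with a $C$-Wiener process $W$. This equation is due to \citet{pidstrigach}; Lemma~\ref{lem:innov} gives a proof without moments. Starting \eqref{eq:forward} from $\pi^y$ defines $\PP^y$, $\E^y$, $\pi^y_t$, $s^y$ and $W^y$ in the same way. We put
\[
u=u^y\coloneqq s^y-s .
\]

To fix versions, let $s^{(n)}(t,x)=-\sigma_t^{-1}\E[\Pi_nG_t\mid\Pi_nX_t=\Pi_nx]$. This is the ordinary score of the $n$-dimensional model and is continuous in $(t,x)$. By martingale convergence, $s^{(n)}_i\to s_i$ $\pi_t$-a.e.\ for every $t>0$ and every $i$. These limits provide a jointly Borel version of $s$ that is valid at every time. Other conditional expectations given $X_t$ are treated likewise.

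\subsection{The Finite-Dimensional Picture}
In $\R^n$ the laws $\pi_t$ and $\pi_t^y$ have smooth positive densities. Their ratio $h^y$ satisfies $\nabla\log h^y=s^y-s$ by direct differentiation, and
\begin{equation}\label{eq:debruijn}
\KL(\pi^y\|\pi)=\KL(\pi^y_T\|\pi_T)+\frac12\int_0^T\E^y|u(t,X_t)|^2\,\dd t .
\end{equation}
This is the mismatched estimation formula of \citet{verdu}; see \citet{venkat} for pathwise forms. In $\Hs$ the score is usually not $U$-valued: for $\pi=\Nn(0,C)$ it is $s(t,x)=-x$. So if $s^y-s$ is to lie in $U$, this must come from a cancellation.

\section{Conditioning an Arbitrary Prior via Doob's $h$-Transform}

We work in the following setting.

\begin{setting}\label{set:A}
The prior $\pi$ is arbitrary, and $\pi^y_t\ll\pi_t$ for every $t>0$.
\end{setting}

In this setting we define
\begin{equation}\label{eq:h}
\boxed{\,h^y(t,x)\coloneqq\frac{\dd\pi^y_t}{\dd\pi_t}(x).\,}
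\end{equation}
Setting~\ref{set:A} holds whenever $\pi^y\ll\pi$, so it covers every measurable potential and every constraint of positive prior probability. Under \eqref{eq:bayes} we get $h^y(t,x)=\xi^{-1}\E[\exp(-\Phi(X_0,y))\mid X_t=x]$, which is the function used by \citet{baker}. The setting also holds if $\pi(U)=\pi^y(U)=1$, because both noised laws are then equivalent to $\Nn(0,\sigma_t^2C)$. For priors on $U$ it therefore includes arbitrary noise-free observations.

The function $h^y(t,\cdot)$ is defined only up to null sets, and we need a derivative that respects this. The null sets of $\pi^y_t$ are invariant under translations by $U$ (Lemma~\ref{lem:deriv}). We say that a function $f$ has the \emph{$U$-gradient} $\nabla_Uf\colon\Hs\to U$ under $\pi_t^y$ if, for every $k\in U$,
\begin{equation}\label{eq:grad}
\frac{f(\cdot+\eps k)-f}{\eps}\longrightarrow\langle\nabla_Uf,k\rangle_U\quad\text{in $\pi^y_t$-measure as }\eps\to0 .
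\end{equation}
For Gaussian measures this is known as stochastic G\^ateaux differentiability \citep[Chapter 5]{bogachev}. If $f$ is Fr\'echet differentiable on $\Hs$, then $\nabla_Uf=C\nabla f$. Thus $\nabla_U\log h^y$ agrees with the guidance term $C\nabla\log h^y$ of \citet{baker} whenever the latter exists.

\begin{theorem}\label{thm:main}
Assume Setting~\ref{set:A}.
\begin{enumerate}
\item For every $t>0$, we have $\dd\PP^y=h^y(t,X_t)\,\dd\PP$ on $\sigma(X_r:r\ge t)$.
\item For almost every $t>0$, the function $\log h^y(t,\cdot)$ has a $U$-gradient under $\pi^y_t$. At every time at which it exists,
\[
s^y(t,x)=s(t,x)+\nabla_U\log h^y(t,x)\qquad\text{for $\pi_t^y$-a.e.\ }x .
\]
\item For every $T>0$, under $\PP^y$ the time reversal satisfies $Z_T\sim\pi^y$ and
\begin{equation}\label{eq:guided}
\dd Z_r=\big[\tfrac12Z_r+s(T-r,Z_r)+\nabla_U\log h^y(T-r,Z_r)\big]\dd r+\dd W^y_r,\qquad Z_0\sim\pi^y_T .
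\end{equation}
\item For every $t>0$, we have $\int_t^\infty\|\nabla_U\log h^y(r,X_r)\|_U^2\,\dd r<\infty$ $\PP^y$-a.s. Moreover, for every $T>0$,
\begin{equation}\label{eq:energy}
\KL(\pi^y_T\|\pi_T)+\frac12\int_0^T\E^y\|\nabla_U\log h^y(t,X_t)\|_U^2\,\dd t\le\KL(\pi^y\|\pi).
\end{equation}
\end{enumerate}
If $\pi^y\ll\pi$, then \textup{(i)} and the first claim of \textup{(iv)} also hold for $t=0$.
\end{theorem}

\begin{proof}[Idea of proof]
In reverse time, $h^y(t,X_t)$ is a martingale. Its covariations with the coordinates of $W$ are square summable by Bessel's inequality. Girsanov's theorem identifies them, after division by $h^y$, with the coordinates of $s^y-s$. Hence $s^y-s\in U$. Separately, applying the Cameron--Martin formula to the noise $G_t$ gives the directional derivatives of $\log h^y$. The full proof is in Appendix~\ref{app:main}.
\end{proof}

Any formula as in (i) implies Setting~\ref{set:A}, so the hypothesis cannot be weakened. As in \citet{baker}, part (iii) states that the conditioned process solves the guided equation; we make no claim about pathwise uniqueness. The next result shows that both qualifications in (ii), the weak derivative and the exceptional times, are needed. It also locates the moment threshold for classical differentiability.

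\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Let $\pi(U)=1$ and $\int e^{c\|x\|_U}\pi(\dd x)<\infty$ for some $c>0$, and let \eqref{eq:bayes} hold with $\Phi(\cdot,y)$ bounded below. For every $t>0$ there is a version of $h^y(t,\cdot)$ such that $k\mapsto\log h^y(t,x+k)$ is Fr\'echet differentiable near $0\in U$ for $\pi_t$-a.e.\ $x$.
\item Let $\psi\colon[0,\infty)\to[1,\infty)$ be nondecreasing with $\log\psi(r)=o(r)$ as $r\to\infty$. Let $\Phi(x,y)=\frac12(y-x_1)^2$ with $y\ne\frac12$. There is a prior with $\pi(U)=1$ and $\int\psi(\|x\|_U)\pi(\dd x)<\infty$ such that, for every $t>0$ and every version of $h^y(t,\cdot)$, the map $k\mapsto h^y(t,x+k)$ is discontinuous at $0\in U$ for $\pi_t$-a.e.\ $x$.
\item For every Lebesgue-null set $S\subset(0,\infty)$ there are equivalent measures $\pi,\pi^y$ with $\KL(\pi^y\|\pi)<\infty$ such that, for every $t\in S$, we have $u(t,x)\notin U$ for $\pi_t$-a.e.\ $x$. In particular, $\log h^y(t,\cdot)$ has no $U$-gradient at these times.
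\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Part (ii) explains why an argument through the Fr\'echet differentiability of $h^y$ cannot reach Theorem~\ref{thm:main}.

Equation \eqref{eq:guided} starts from $\pi^y_T$, whereas Theorem 3.1 of \citet{baker} is stated with the initial law $\Law(X_T)=\pi_T$. In finite dimensions the resulting error is known as the initial value function bias \citep{domingo}, and it disappears as $T\to\infty$. \citet{pieper} avoid it in their model by tilting the initial law. We now compute it in function space.

Let $\Phi$ be real-valued, so that $h^y>0$. Under the probability measure $h^y(T,Z_0)^{-1}\PP^y$, the process $Z$ follows the dynamics \eqref{eq:guided} from $Z_0\sim\pi_T$. Let $\nu_T$ be the law of its output $Z_T$. Define the $\sigma$-field of events that no amount of noise can hide,
\[
\mathcal I=\{A\subset\Hs\text{ Borel}:\ \mathbf 1_A(X_0)\text{ is $\PP$-a.s.\ equal to a Borel function of $X_t$, for every }t>0\}.
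\]

\begin{theorem}\label{thm:init}
Let $\pi$ be any prior, let \eqref{eq:bayes} hold with a real-valued $\Phi$, and write $L=\dd\pi^y/\dd\pi$.
\begin{enumerate}
\item For every $T>0$, we have $\nu_T=\pi$ on $\mathcal I$. Moreover, $\nu_T\neq\pi^y$ unless $\pi^y=\pi$.
\item As $T\to\infty$, the measure $\nu_T$ converges in total variation to $\big(L/\E_\pi[L\mid\mathcal I]\big)\,\pi$, and
\[
\lim_{T\to\infty}\ \sup_{A\text{ Borel}}|\nu_T(A)-\pi^y(A)|=\sup_{A\in\mathcal I}|\pi(A)-\pi^y(A)| .
\]
\end{enumerate}
If $\pi(U)=1$, then $\mathcal I$ is $\pi$-trivial and the bias tends to zero.
\end{theorem}

See Appendix~\ref{app:init} for the proof. In the limit, the sampler applies Bayes' rule conditionally on $\mathcal I$ and keeps the prior on $\mathcal I$. Section~\ref{sec:hyper} shows that the bias can persist under (S2).

\section{Approximating the Guidance Term for General Priors}

\subsection{Exact Error Formulas}
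Suppose that $\KL(\pi^y\|\pi)<\infty$, and let $\Delta_T\ge0$ be the slack in \eqref{eq:energy}:
\[
\Delta_T\coloneqq\KL(\pi^y\|\pi)-\KL(\pi^y_T\|\pi_T)-\frac12\int_0^T\E^y\|u(t,X_t)\|_U^2\,\dd t .
\]
In practice $u$ is replaced by a learned field or computed at a finite resolution. For a bounded Borel map $w\colon(0,T]\times\Hs\to U$, put $w_r=w(T-r,Z_r)$ and
\begin{equation}\label{eq:Qw}
\dd\QQ^w=h^y(T,Z_0)\exp\Big(\int_0^T\langle w_r,\dd W_r\rangle_U-\frac12\int_0^T\|w_r\|_U^2\,\dd r\Big)\dd\PP .
\end{equation}
By Girsanov's theorem, under $\QQ^w$ the process $Z$ starts from $\pi_T^y$ and solves \eqref{eq:reverse} with the additional drift $w$. Let $u^{(n)}=s^{y,(n)}-s^{(n)}$ be the exact guidance term of the model truncated to $n$ coordinates.

\begin{theorem}\label{thm:defect}
Let $\pi$ be any prior and $\KL(\pi^y\|\pi)<\infty$. Then, for every $w$ as above,
\begin{align}
\KL(\PP^y\|\QQ^w)&=\Delta_T+\frac12\int_0^T\E^y\|(w-u)(t,X_t)\|_U^2\,\dd t,\label{eq:floor}\\
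\Delta_T&=\lim_{n\to\infty}\frac12\int_0^T\E^y\|(u^{(n)}-u)(t,X_t)\|_U^2\,\dd t .\label{eq:galerkin}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:defect}. Consequently, the measures $\QQ^w$ can approximate $\PP^y$ arbitrarily well in relative entropy if and only if the finite-resolution guidance terms converge in the Cameron--Martin norm.

\subsection{A Criterion for Exactness}
We next give conditions on the prior under which $\Delta_T=0$ for all likelihoods. For a probability measure $\mu$ on $\Hs$, let $\kappa(\mu)\in[0,\infty]$ be the least constant such that
\[
\Var_\mu(F)\le\kappa(\mu)\int\sum_{i\le n}(\partial_iF)^2\,\dd\mu\qquad\text{for all $n$ and all }F=F(x_1,\dots,x_n)\in C_c^\infty(\R^n).
\]
It suffices to test countably many $F$, so $\kappa(\mu)$ is measurable in $\mu$. We write $\PP^\rho$ and $\rho_t$ for the law and the marginals of \eqref{eq:forward} started from $\rho$.

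\begin{setting}\label{set:B}
There is a probability measure $\rho$ with $\pi_t\ll\rho_t$ for all $t>0$ that satisfies one of the following.
\begin{enumerate}[label=(\alph*)]
\item Under $\rho$, the coordinates split into independent finite groups.
\item $\PP^\rho$-a.s., the function $t\mapsto\kappa\big(\Law_{\PP^\rho}(X_0\mid X_t)\big)$ is locally integrable on $(0,\infty)$.
\end{enumerate}
\end{setting}

Condition (a) allows arbitrary coefficient laws, for instance Laplace, Cauchy or discrete ones. Condition (b) requires neither convexity nor independence, but it holds for every log-concave $\rho$, with $\kappa\le e^t-1$. Indeed, the law of $\Pi_nX_0$ given $\Pi_nX_t$ is then a log-concave measure times a Gaussian factor of variance $e^t-1$. The inequality of \citet{bl} gives the bound for this law, and martingale convergence lets $n\to\infty$ for each test function.

Taking $\rho=\delta_0$ covers every prior with $\pi(U)=1$, and hence (S1). Taking $\rho$ Gaussian covers every prior with a measurable density with respect to any Gaussian measure, and hence (S2).

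\begin{theorem}\label{thm:exact}
Assume Settings~\ref{set:A} and~\ref{set:B}, and put $u_r=u(T-r,Z_r)$. For $0<t<T$, $\PP^y$-a.s.,
\begin{equation}\label{eq:ito}
\log h^y(t,X_t)=\log h^y(T,X_T)+\int_0^{T-t}\langle u_r,\dd W^y_r\rangle_U+\frac12\int_0^{T-t}\|u_r\|_U^2\,\dd r .
\end{equation}
If $\pi^y\ll\pi$, this also holds for $t=0$. If $\KL(\pi^y\|\pi)<\infty$, then $\Delta_T=0$.
\end{theorem}

\begin{proof}[Idea of proof]
We show that, for the prior $\rho$, every reverse-time martingale is a stochastic integral. Under (b) this comes from a dimension-free bound on how much a short observation can move a conditional expectation. The full proof is in Appendix~\ref{app:exact}.
\end{proof}

Thus $\log h^y$ obeys the usual It\^o formula even for the discontinuous $h^y$ of Theorem~\ref{thm:sharp}(ii). Section~\ref{sec:cov} shows that in (b) it is not enough to test linear functions.

\subsection{Learning the Guidance Term in the Cameron--Martin Norm}\label{sec:sgt}
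By \eqref{eq:floor}, the relevant training norm is that of $U$. The denoising loss of \citet{baker}, which builds on \citet{denker}, is justified in this norm only if $\E\|X_0-\E[X_0\mid X_t,Y]\|_U^2<\infty$. This already fails for $\pi=\Nn(0,C)$ and an observation of one coordinate. The remedy is to subtract, coordinate by coordinate, the value of the loss at zero guidance. For bounded Borel maps $w=w(t,x,y)$ with finitely many nonzero coordinates, evaluated at $(t,X_t,Y)$, let
\[
\mathcal L(w)=\int_0^T\E\Big[\|w\|_U^2+2\sum_iw_i\big(s_i(t,X_t)+\sigma_t^{-1}G_{t,i}\big)\Big]\dd t .
\]

\begin{proposition}\label{prop:sgt}
Let $\pi$ be any prior, and suppose that the mutual information $J=\E\KL(\pi^Y\|\pi)$ is finite. Then $\mathcal L\ge-2J$, and a sequence $w^n$ is minimising for $\mathcal L$ if and only if
\[
\int_0^T\E\|w^n(t,X_t,Y)-\nabla_U\log h^Y(t,X_t)\|_U^2\,\dd t\longrightarrow0 .
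\]
\end{proposition}

\begin{proof}
The integral defining $\mathcal L$ converges absolutely, because $\sigma_t^{-1}$ is integrable on $(0,T]$. Since $\sigma_t^{-1}\E[G_t\mid X_t,Y]=-s^Y(t,X_t)$, we have
\[
\mathcal L(w)=\int_0^T\E\|w-u^Y\|_U^2\,\dd t-\int_0^T\E\|u^Y\|_U^2\,\dd t .
\]
The last integral is at most $2J$ by \eqref{eq:energy}. The admissible $w$ are dense in the corresponding $U$-valued $L^2$ space, so the first integral has infimum zero.
\end{proof}

\section{Examples}

\subsection{A Two-Point Prior}
Take $k\in U\setminus C\Hs$, the prior $\pi=\frac12(\delta_0+\delta_k)$, and a real-valued potential with $\Phi(0,y)\ne\Phi(k,y)$. This prior satisfies (S1). The field $u(t,x)=\beta_t(\E^y[X_0\mid X_t=x]-\E[X_0\mid X_t=x])$ is a nonzero multiple of $k$, so it does not lie in $C\Hs$. By Theorem~\ref{thm:main}(ii), no version of $h^y(t,\cdot)$ is Fr\'echet differentiable on $\Hs$. Even under (S1), the expression $C\nabla\log h^y$ must therefore be read as $\nabla_U\log h^y$.

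\subsection{Hyperparameters}\label{sec:hyper}
Let $X_0=\vartheta G$, where $G\sim\Nn(0,C)$ and $\vartheta>0$ is an independent amplitude. For every $t\geq0$, the averages $n^{-1}\sum_{i\le n}X_{t,i}^2$ converge a.s.\ to $a_t^2\vartheta^2+\sigma_t^2$. Hence $\vartheta$ is an $\mathcal I$-measurable function of $X_0$. By Theorem~\ref{thm:init}(i), exact guidance started from $\pi_T$ returns amplitudes distributed according to the prior, whatever the data and the horizon.

The same occurs for a Gaussian prior. Let $X_0=\zeta v+G$ with $v\in\Hs\setminus U$ and an independent $\zeta\sim\Nn(0,1)$. For every $t\ge0$,
\[
\frac{\sum_{i\le n}v_iX_{t,i}}{\sum_{i\le n}v_i^2}\longrightarrow a_t\zeta\quad\text{in }L^2,
\]
so $\zeta$ is an $\mathcal I$-measurable function of $X_0$. Observing one coordinate $i$ with $v_i\neq0$ in Gaussian noise reduces the variance of $\zeta$. This problem satisfies (S2), and the bias in Theorem~\ref{thm:init} has a positive limit.

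\subsection{Bounded Conditional Covariance Does Not Give Exactness}\label{sec:cov}
Fix $T$ and define $\omega_j>0$ by $e^{-\sigma_T^2\omega_j^2}=(j+2)^{-1}\log^{-3}(j+2)$. Let $\rho^\pm$ have independent coordinates with densities $1\pm\frac12\sin(\omega_jx_j)$ relative to $\Nn(0,1)$. The coordinates of $\rho^\pm_t$ have the relative densities
\[
1\pm\eta_j(t)\sin(a_t\omega_jx_j),\qquad\eta_j(t)=\tfrac12e^{-\sigma_t^2\omega_j^2/2}.
\]
For fixed $t$, their squared Hellinger distance is comparable to $\eta_j(t)^2$, which is summable exactly when $t\ge T$. By the dichotomy of \citet{kakutani}, $\rho_t^+$ and $\rho_t^-$ are equivalent for $t\ge T$ and singular for $0\le t<T$.

Take $\pi=\frac12(\rho^++\rho^-)$ and $\pi^y=\rho^+$. For $t<T$ we have $h^y(t,\cdot)=2$ $\pi_t^y$-a.e., so $u=0$. On the other hand $h^y(T,\cdot)<2$. Therefore $\Delta_T=\log2-\KL(\pi_T^y\|\pi_T)>0$.

Nevertheless, the covariance matrix of the coordinates of $X_0$ given $X_t$ is bounded on $\ell^2$ by a deterministic constant independent of $t$. Under $\rho^\pm$ these coordinates are conditionally independent with variances at most $3$, since each conditional law is a Gaussian of variance $\sigma_t^2$ tilted by a factor in $[\frac12,\frac32]$. Under $\pi$ the conditional law is one of these two laws if $t<T$, and a mixture of them if $t\ge T$. In the second case, by \eqref{eq:score}, the $j$th coordinates of the two means differ by at most $4\beta_t^{-1}a_t\omega_j\eta_j(t)\le4\omega_j\eta_j(T)$. This sequence is square summable.

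\section{Conclusion}
The description of guidance by Doob's $h$-transform holds for every prior on a Hilbert space, provided that the gradient is taken along the Cameron--Martin space and the initial law is conditioned as well. The prior matters when the formula is turned into a sampler. An unconditional start leaves the $\sigma$-field $\mathcal I$ unchanged, and approximating the guidance term leaves the error $\Delta_T$. Setting~\ref{set:B} is sufficient for $\Delta_T=0$, but we do not have an explicit description of all priors with this property. We have also not treated time discretisation or the statistical error of training.

\appendix
\section{Proofs}

Throughout the appendix we use the clock $\tau=1/(e^t-1)$, for which $\dd\tau=-\beta_t^2\,\dd t$. We set $V_\tau=\beta_tX_t$ and $V_0=0$. We have $X_t=a_t(X_0+\widetilde B_{1/\tau})$ for a $C$-Wiener process $\widetilde B$ independent of $X_0$. By time inversion,
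\begin{equation}\label{eq:channel}
V_\tau=\tau X_0+B_\tau,\qquad G_t=B_\tau/\sqrt\tau,
\end{equation}
where $B_\tau=\tau\widetilde B_{1/\tau}$ is again a $C$-Wiener process independent of $X_0$. Let
\[
\F^0_\tau=\sigma(V_r:r\le\tau)=\sigma(X_r:r\ge t),\qquad\F_\tau=\bigcap_{\tau'>\tau}\F^0_{\tau'} .
\]
Martingales refer to $(\F_\tau)$ and are taken c\`adl\`ag. On a bounded time interval we complete the filtration with the null sets of the dominating measure.

Two facts are used repeatedly. First, by the Markov property of $X$, conditioning a function of $(X_0,V_\tau)$ on $\F^0_\tau$ is the same as conditioning it on $V_\tau$. Second, $\F_{\tau-}=\F^0_\tau$ for $\tau>0$, because the paths are continuous. Hence a martingale $M$ satisfies $M_{\tau-}=\E[M_\tau\mid\F^0_\tau]$, and this equals $M_\tau$ a.s.\ for all but countably many $\tau$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

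The proof consists of three lemmas. The first provides the driving noise, the second shows that $u$ is $U$-valued, and the third differentiates $h^y$. Let
\[
m_\tau=a_t^{-1}\big(X_t+\sigma_t^2s(t,X_t)\big),
\]
which is the mean of $\Law(X_0\mid V_\tau)$. Define $m^y$ in the same way from $s^y$, and put $\theta_\tau=m^y_\tau-m_\tau=\beta_t^{-1}u(t,X_t)$.

\begin{lemma}\label{lem:innov}
For any prior, $I_\tau=V_\tau-\int_0^\tau m_r\,\dd r$ is a $C$-Wiener process with respect to $(\F_\tau)$ under $\PP$, and \eqref{eq:reverse} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:score} and \eqref{eq:channel},
\[
X_0-m_\tau=\tau^{-1}\big(\E[B_\tau\mid\F^0_\tau]-B_\tau\big).
\]
This variable has conditional mean zero given $\F^0_\tau$. Its $L^2(\PP;\Hs)$ norm is at most $(\tr C/\tau)^{1/2}$, which is integrable near $\tau=0$. Hence $I_\tau=B_\tau+\int_0^\tau(X_0-m_r)\,\dd r$ is well defined, has continuous paths, and is continuous in $L^2$. Later increments of $B$ are independent of $\F_\tau^0$, so $I$ is a martingale for $(\F^0_\tau)$. By $L^2$-continuity it is also one for $(\F_\tau)$. Since $I-B$ has finite variation, $[I_i,I_j]_\tau=\delta_{ij}\tau$, and L\'evy's characterisation gives the first claim.

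Now let $t=T-r$, so that $\dd\tau=\beta_t^2\,\dd r$. Then $\dd W_r=\beta_t^{-1}\dd I_\tau$ defines a $C$-Wiener process on $[0,T)$, which extends continuously to $T$. We have $Z_r=\beta_t^{-1}V_\tau$ and $\beta_t^{-1}=2\sinh(t/2)$. The product rule gives
\[
\dd Z_r=\big[\beta_tm_\tau-\tfrac12\coth(t/2)Z_r\big]\dd r+\dd W_r .
\]
As $\beta_tm_\tau=\sigma_t^{-2}Z_r+s(t,Z_r)$ and $\sigma_t^{-2}-\frac12\coth(t/2)=\frac12$, this is \eqref{eq:reverse}. The drift is integrable up to $r=T$, because $\E\|s(t,X_t)\|\le\sigma_t^{-1}(\tr C)^{1/2}$.
\end{proof}

Applied to $\pi^y$, the lemma shows that $I^y_\tau=V_\tau-\int_0^\tau m^y_r\,\dd r$ is a $C$-Wiener process under $\PP^y$.

Under $\PP$ and $\PP^y$ the process $(X_r)_{r\ge t}$ is Markov with the same transition kernels. The density of the two path laws is therefore the density of their initial laws. This proves Theorem~\ref{thm:main}(i), including the case $t=0$ when $\pi^y\ll\pi$. In particular $\PP^y\ll\PP$ on each $\F_\tau$. Let $D$ be the density process.

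We use the following form of Girsanov's theorem \citep[III.3.5 and III.3.11]{js}. If $\PP^y$ is locally absolutely continuous with respect to $\PP$ with density process $D$, then $\inf_\tau D_\tau>0$ $\PP^y$-a.s., and for every continuous $\PP$-local martingale $M$ the process $M-\int D_-^{-1}\dd[D,M]$ is a $\PP^y$-local martingale. Continuity of $D$ is not required.

\begin{lemma}\label{lem:girsanov}
Assume Setting~\ref{set:A}. There are predictable processes $\phi_i$ with $\dd[D,I_i]=\phi_i\,\dd\tau$, and
\[
\theta_i=\phi_i/D_-\qquad\dd\tau\otimes\PP^y\text{-a.e.}
\]
Moreover, $\int_0^\tau\|\theta_r\|_U^2\,\dd r<\infty$ $\PP^y$-a.s.\ for every $\tau<\infty$, and also for $\tau=\infty$ if $\pi^y\ll\pi$.
\end{lemma}

\begin{proof}
Let $D^c$ be the continuous martingale part of $D$. By the Kunita--Watanabe inequality, $[D,I_i]=\langle D^c,I_i\rangle$ is absolutely continuous, with a locally square-integrable predictable derivative $\phi_i$. The quadratic variation of $D^c-\sum_{i\le n}\int\phi_i\,\dd I_i$ equals $\langle D^c\rangle-\sum_{i\le n}\int\phi_i^2\,\dd\tau$ and is nonnegative. Letting $n\to\infty$ gives
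\begin{equation}\label{eq:bessel}
\int_0^\tau\sum_i\phi_i^2\,\dd r\le[D]_\tau<\infty\qquad\PP\text{-a.s.}
\end{equation}
If $\pi^y\ll\pi$, then $D$ is a martingale on the closed interval $[0,\infty]$, so \eqref{eq:bessel} also holds for $\tau=\infty$.

Under $\PP^y$, both $I_i-\int\phi_iD_-^{-1}\,\dd\tau$ and $I^y_i=I_i-\int\theta_i\,\dd\tau$ are local martingales. Their difference is continuous and of finite variation, so it vanishes. Thus $\theta_i=\phi_i/D_-$. The last claim follows from \eqref{eq:bessel} and $\inf D>0$.
\end{proof}

\begin{lemma}\label{lem:deriv}
Assume Setting~\ref{set:A} and fix $t>0$. Each of $\pi_t$ and $\pi^y_t$ is equivalent to its translates by elements of $U$. The function $\log h^y(t,\cdot)$ has a $U$-gradient under $\pi^y_t$ if and only if $u(t,\cdot)\in U$ $\pi^y_t$-a.e., and the gradient is then $u(t,\cdot)$.
\end{lemma}

\begin{proof}
For $k\in U$ let $\hat k=\sum_ik_iG_{t,i}$. The series converges in $L^2$, under both $\PP$ and $\PP^y$, to a variable with law $\Nn(0,\|k\|_U^2)$. Apply the Cameron--Martin formula to $G_t$ with $X_0$ held fixed. It shows that the law of $X_t-k$ under $\PP$ has the density
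\[
q_k(x)=\E\Big[\exp\Big(-\frac{\hat k}{\sigma_t}-\frac{\|k\|_U^2}{2\sigma_t^2}\Big)\Bigm|X_t=x\Big]>0
\]
with respect to $\pi_t$. Define $q_k^y$ in the same way under $\PP^y$. Positivity of these densities proves the first claim.

The density of $\Law_{\PP^y}(X_t-k)$ with respect to $\pi_t$ can be computed through $\Law_{\PP}(X_t-k)$ or through $\pi_t^y$. Comparing the results gives $h^y(t,x+k)q_k(x)=q^y_k(x)h^y(t,x)$. All factors are positive $\pi^y_t$-a.e., so
\[
\log h^y(t,x+\eps k)-\log h^y(t,x)=\log q^y_{\eps k}(x)-\log q_{\eps k}(x)\qquad\pi_t^y\text{-a.e.}
\]
The exponential in the definition of $q_{\eps k}$ is differentiable in $L^2$ at $\eps=0$. Hence $(q_{\eps k}-1)/\eps\to-\sigma_t^{-1}\E[\hat k\mid X_t=\cdot\,]$ in $L^2(\pi_t)$. It follows that $\eps^{-1}\log q_{\eps k}$ has the same limit in $\pi_t$-measure, and therefore in $\pi^y_t$-measure. The same argument applies to $q^y_{\eps k}$ under $\pi_t^y$. Thus, in $\pi^y_t$-measure,
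\[
\lim_{\eps\to0}\frac{\log h^y(t,\cdot+\eps k)-\log h^y(t,\cdot)}{\eps}
=\frac{\E[\hat k\mid X_t=\cdot\,]-\E^y[\hat k\mid X_t=\cdot\,]}{\sigma_t}
=\lim_{n\to\infty}\sum_{i\le n}k_iu_i(t,\cdot).
\]
If $u(t,\cdot)\in U$ a.e., the right-hand side is $\langle u(t,\cdot),k\rangle_U$, which is \eqref{eq:grad}. Conversely, if a $U$-gradient exists, the choice $k=\eb_i$ shows that its coordinates are the $u_i(t,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) was shown above. The change of clock gives
\[
\int_t^\infty\|u(r,X_r)\|_U^2\,\dd r=\int_0^\tau\|\theta_r\|_U^2\,\dd r,
\]
which is finite $\PP^y$-a.s.\ by Lemma~\ref{lem:girsanov}. By Fubini's theorem, $u(t,\cdot)\in U$ $\pi^y_t$-a.e.\ for almost every $t$. Lemma~\ref{lem:deriv} now gives (ii) and the first claim of (iv). Part (iii) is Lemma~\ref{lem:innov} for $\pi^y$, combined with (ii).

For \eqref{eq:energy} we may assume $\KL(\pi^y\|\pi)<\infty$. Then $\log h^y(0,X_0)$ and $\log h^y(T,X_T)$ are $\PP^y$-integrable, with means $\KL(\pi^y\|\pi)$ and $\KL(\pi_T^y\|\pi_T)$. For bounded $w$, the measure $\QQ^w$ in \eqref{eq:Qw} is a probability measure that dominates $\PP^y$. Since $\dd W_r=\dd W^y_r+u(T-r,Z_r)\,\dd r$, we have $\PP^y$-a.s.
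\[
\log\frac{\dd\PP^y}{\dd\QQ^w}=\log\frac{h^y(0,X_0)}{h^y(T,X_T)}-\int_0^T\langle w_r,\dd W^y_r\rangle_U-\int_0^T\Big(\langle w,u\rangle_U-\tfrac12\|w\|_U^2\Big)(t,X_t)\,\dd t .
\]
The stochastic integral has mean zero. Whenever $\langle w,u\rangle_U$ is $\dd t\otimes\PP^y$-integrable, we obtain
\begin{equation}\label{eq:klw}
0\le\KL(\PP^y\|\QQ^w)=\KL(\pi^y\|\pi)-\KL(\pi^y_T\|\pi_T)-\int_0^T\E^y\Big[\langle w,u\rangle_U-\tfrac12\|w\|_U^2\Big]\dd t .
\end{equation}
Choose $w_i=u_i\mathbf 1\{i\le n,\ |u_i|\le n\}$. Then $\langle w,u\rangle_U=\|w\|_U^2$ is bounded, and it increases to $\|u\|_U^2$ as $n\to\infty$. Monotone convergence gives \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use the variable $v=\beta_tx$. Given $X_0=z$, the law of $V_\tau$ is $\Nn(\tau z,\tau C)$.

\begin{proof}[Proof of \textup{(i)}]
For $z\in U$ let $\ell(z,v)=\exp(\sum_iz_iv_i-\tau\|z\|_U^2/2)$ if the series converges, and $\ell(z,v)=0$ otherwise. This is a jointly Borel density of $\Nn(\tau z,\tau C)$ with respect to $\Nn(0,\tau C)$. It satisfies $\ell(z,v+k)=e^{\langle z,k\rangle_U}\ell(z,v)$ for all $k\in U$. With $p(v)=\int\ell(z,v)\,\pi(\dd z)$, and $p^y$ defined likewise, $p^y/p$ is a version of $h^y(t,\cdot)$.

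By Fubini's theorem, for a.e.\ $v$ the measure $\ell(z,v)\pi(\dd z)$ on $U$ is nonzero and integrates $e^{c\|z\|_U}$. Its Laplace transform $k\mapsto p(v+k)$ is then positive and, by dominated convergence, Fr\'echet differentiable on $\{\|k\|_U<c\}$. The same holds for $p^y$, because $\dd\pi^y/\dd\pi$ is bounded.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
The prior consists of many rare spikes, arranged so that at every noise level some of them are close to being detected. For integers $b\ge1$ and $1\le l\le b^2$, choose disjoint sets $\Lambda_{b,l}\subset\{2,3,\dots\}$ with $\lceil e^{l^2/2}\rceil$ elements. Put $\delta_b=(4b^4\psi(b+1))^{-1}$, so that $\log\delta_b=o(b)$. For $j\in\Lambda_{b,l}$, give the point $\eb_1+b\,\eb_j$ the mass $p_j=\delta_be^{-l^2/2}$. This point has $U$-norm at most $b+1$, and
\[
\sum_{b,l}\sum_{j\in\Lambda_{b,l}}p_j\,\psi(b+1)\le\sum_b2b^2\delta_b\,\psi(b+1)=\sum_b\frac1{2b^2}<1 .
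\]
Place the remaining mass $p_0>0$ at the origin. This defines a prior with the required moment.

The density $\dd\pi^y/\dd\pi$ takes a value $L_0$ at the origin and a different value $L_1$ at all other atoms. So one version of $h^y(t,\cdot)$ is $(L_0+L_1R)/(1+R)$, where
\[
R(v)=\frac{e^{v_1-\tau/2}}{p_0}\sum_{b,l}\sum_{j\in\Lambda_{b,l}}p_j\,e^{bv_j-\tau b^2/2}.
\]
The law of $V_\tau$ is equivalent to $\Nn(0,\tau C)$, so we may assume that $v_j=\sqrt\tau g_j$ with independent standard Gaussians $g_j$. Then $R$ has finite mean. In particular $R<\infty$ and $h^y(t,\cdot)\neq L_1$ a.s.

Take $l=\lceil b\sqrt\tau\rceil$, which is at most $b^2$ for large $b$. The logarithm of the largest term $p_je^{bv_j-\tau b^2/2}$ with $j\in\Lambda_{b,l}$ is
\begin{equation}\label{eq:top}
\log\delta_b-\tfrac12(l-b\sqrt\tau)^2+b\sqrt\tau\Big(\max_{j\in\Lambda_{b,l}}g_j-l\Big).
\end{equation}
The maximum of $n$ independent standard Gaussians is $\sqrt{2\log n}+o(1)$ in probability. Hence \eqref{eq:top} is $o(b)$ in probability as $b\to\infty$. Shifting $v$ by $\eps\eb_j$ multiplies the $j$th term by $e^{\eps b}$. Therefore, almost surely,
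\[
\sup_jR(v+\eps\eb_j)=\infty\qquad\text{for every rational }\eps>0 .
\]
So $h^y(t,\cdot)$ takes values arbitrarily close to $L_1$ in every $U$-neighbourhood of $x$, while $h^y(t,x)\ne L_1$. Only countably many shifts were used. By Lemma~\ref{lem:deriv}, for a.e.\ $x$ any other version agrees with this one at $x$ and at all the shifted points.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
The image of $S$ under $t\mapsto\log\tau$ is a null set. Hence there are intervals $J_m=[\tau_m,(1+\delta_m)\tau_m]$, with $0<\delta_m\le\frac14$ and $\sum_m\delta_m<\infty$, such that $\tau$ lies in infinitely many $J_m$ for each $t\in S$. Put
\[
b_m=(\tau_m\delta_m)^{-1/2},\qquad n_m=\big\lceil\delta_m^{-1/2}e^{1/(2\delta_m)}\big\rceil .
\]
Choose disjoint index sets $\Lambda_m$ of size $n_m$ so far out that $b_m^2\sum_{j\in\Lambda_m}\lambda_j\le2^{-m}$. Under $\pi$, let the coordinates be independent, uniform on $\{\pm b_m\}$ for $j\in\Lambda_m$, and zero outside these sets. This is a measure on $\Hs$. Obtain $\pi^y$ by multiplying the law of block $m$ by $1+\sqrt{\delta_m}\prod_{j\in\Lambda_m}\operatorname{sign}x_j$. Since $\sum\delta_m<\infty$, the two measures are equivalent by Kakutani's theorem, and $\KL(\pi^y\|\pi)\le\sum_m\delta_m$.

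Both measures are products over the blocks, and $\E[\operatorname{sign}X_{0,j}\mid V_\tau=v]=\tanh(b_mv_j)$ for $j\in\Lambda_m$. For such $j$ the finite-dimensional formula gives
\[
\theta_j=\partial_{v_j}\log\Big(1+\sqrt{\delta_m}\prod_{i\in\Lambda_m}\tanh(b_mv_i)\Big).
\]
Let $\tau\in J_m$ and $z_i=b_m|v_i|$. As $\sqrt{\delta_m}\,b_m\ge\tau^{-1/2}$,
\begin{equation}\label{eq:thetalow}
|\theta_j|\ge\frac1{2\sqrt\tau\cosh^2z_j}\prod_{i\in\Lambda_m}\tanh z_i .
\end{equation}

Under $\PP$ the $z_i$, $i\in\Lambda_m$, are independent copies of $|\Nn(A,A)|$, where $A=\tau b_m^2\in[\delta_m^{-1},\delta_m^{-1}+1]$. Their density on $(0,\infty)$ is $f(z)=c\,A^{-1/2}e^{-A/2}e^{-z^2/(2A)}\cosh z$ for an absolute constant $c$. By the choice of $n_m$, there are absolute constants $c_1,c_2>0$ with
\[
c_1\mathbf 1\{z\le1\}\le n_mf(z)\le c_2\cosh z .
\]
The lower bound shows that some $z_j$ is at most $1$ with probability at least $1-e^{-c_1}$. The upper bound gives
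\[
\E\sum_{i\in\Lambda_m}\log\coth z_i\le c_2\int_0^\infty\cosh z\,\log\coth z\,\dd z<\infty .
\]
By Markov's inequality and \eqref{eq:thetalow}, there are absolute constants $c_3,c_4>0$ such that $\max_{j\in\Lambda_m}|\theta_j|\ge c_3/\sqrt\tau$ with probability at least $c_4$. These events are independent for different $m$. For $t\in S$, infinitely many of them occur a.s.\ by the second Borel--Cantelli lemma. Hence $\sum_j\theta_j^2=\infty$ a.s., and Lemma~\ref{lem:deriv} gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init}}\label{app:init}

\begin{proof}
Write $H_T=h^y(T,X_T)=\E[L(X_0)\mid X_r:r\ge T]$. Then $\nu_T$ is the law of $X_0$ under $(L(X_0)/H_T)\,\PP$.

(i) If $A\in\mathcal I$, conditioning on $X_T$ gives $\nu_T(A)=\E[\mathbf 1_A(X_0)L(X_0)/H_T]=\pi(A)$. Next suppose $\nu_T=\pi^y$. Since $L>0$, this means $\E[1/H_T\mid X_0]=1$. Hence $\E[H_T+1/H_T]=2$, which forces $H_T=1$ a.s., that is, $\pi^y_T=\pi_T$. The characteristic function of $\Nn(0,\sigma_T^2C)$ has no zeros, so $\pi^y=\pi$.

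(ii) We first show that $\F_0=X_0^{-1}(\mathcal I)$ up to $\PP$-null sets. Let $E\in\F_0$. Given $X_0=z$, the process $V$ is a Wiener process with drift $z$, so Blumenthal's zero--one law gives $\PP(E\mid X_0=z)\in\{0,1\}$. Thus $\mathbf 1_E=\mathbf 1_A(X_0)$ a.s.\ for some Borel set $A$. For every $t>0$,
\[
\mathbf 1_A(X_0)=\E[\mathbf 1_A(X_0)\mid\F^0_\tau]=\E[\mathbf 1_A(X_0)\mid X_t],
\]
so $A\in\mathcal I$. Conversely, if $\mathbf 1_A(X_0)=g_n(X_n)$ a.s.\ for all integers $n\ge1$, then $\limsup_ng_n(X_n)$ is an $\F_0$-measurable version of $\mathbf 1_A(X_0)$.

Put $\bar L=\E_\pi[L\mid\mathcal I]>0$. By reverse martingale convergence, $H_T\to\bar L(X_0)$ in $L^1$. So the probability densities $L(X_0)/H_T$ converge in probability to $(L/\bar L)(X_0)$, which is again a probability density. Scheff\'e's lemma gives convergence in $L^1$, and hence $\nu_T\to(L/\bar L)\pi$ in total variation. The distance from this limit to $\pi^y$ is
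\[
\tfrac12\E_\pi\big[L\,|1/\bar L-1|\big]=\tfrac12\E_\pi|1-\bar L|=\sup_{A\in\mathcal I}|\pi(A)-\pi^y(A)| .
\]

Finally, let $\pi(U)=1$. By \eqref{eq:channel} and the Cameron--Martin theorem, the law of $V$ on $[0,1]$ is absolutely continuous with respect to that of $B$. So $\F_0$ is $\PP$-trivial, and $\mathcal I$ is $\pi$-trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We begin with a finite-dimensional estimate whose constants do not depend on the dimension. It applies the Poincar\'e inequality twice, a device familiar from second-order concentration \citep{bobkov}.

\begin{lemma}\label{lem:snr}
Let $\Xi$ be a square-integrable random vector in $\R^n$ whose law has Poincar\'e constant at most $\kappa<\infty$. Let $f$ be a random variable with $|f|\le1$, and let $G\sim\Nn(0,\mathrm{Id})$ be independent of $(f,\Xi)$. Then, for every $\eps>0$,
\[
\Var\big(\E[f\mid\sqrt\eps\,\Xi+G]\big)^{1/2}\le\sqrt\eps\,|\Cov(f,\Xi)|+\sqrt2\,\kappa\eps .
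\]
\end{lemma}

\begin{proof}
By truncation, the Poincar\'e inequality extends to smooth functions with bounded gradient. Write $\E[f\mid\sqrt\eps\,\Xi+G]-\E f=g(\sqrt\eps\,\Xi+G)$ with $g$ bounded, and let $\gamma$ be the $L^2$ norm of this variable. The function $F(x)=\E g(\sqrt\eps x+G)$ is smooth with bounded derivatives, and $\gamma^2=\Cov(f,F(\Xi))$. Differentiating the Gaussian kernel gives
\[
\nabla F(x)=\sqrt\eps\,\E[g(\sqrt\eps x+G)\,G],\qquad\nabla^2F(x)=\eps\,\E[g(\sqrt\eps x+G)(GG^\top-\mathrm{Id})].
\]
The variables $G_i$, $(G_i^2-1)/\sqrt2$ and $G_iG_j$ for $i<j$ are orthonormal. Bessel's inequality, averaged over $x=\Xi$, yields
\[
\E|\nabla F(\Xi)|^2\le\eps\gamma^2,\qquad\E\|\nabla^2F(\Xi)\|_{\mathrm{HS}}^2\le2\eps^2\gamma^2 .
\]
Put $c=\E\nabla F(\Xi)$, so that $|c|\le\sqrt\eps\,\gamma$. Then
\[
\Var\big(F(\Xi)-c\cdot\Xi\big)\le\kappa\sum_i\Var(\partial_iF(\Xi))\le\kappa^2\,\E\|\nabla^2F(\Xi)\|_{\mathrm{HS}}^2\le2\kappa^2\eps^2\gamma^2 .
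\]
Since $\Var f\le1$, we conclude that
\[
\gamma^2=c\cdot\Cov(f,\Xi)+\Cov(f,F(\Xi)-c\cdot\Xi)\le\gamma\big(\sqrt\eps\,|\Cov(f,\Xi)|+\sqrt2\,\kappa\eps\big).\qedhere
\]
\end{proof}

In the next two lemmas the prior is $\rho$, and we drop the superscript from $\PP^\rho$ and from its innovation process $I^\rho$.

\begin{lemma}\label{lem:filter}
Let $\rho$ satisfy \textup{(a)} or \textup{(b)} of Setting~\ref{set:B}. For every bounded Borel $f\colon\Hs\to\R$, the martingale $M_\tau=\E[f(X_0)\mid\F_\tau]$ has the form $M_0+\int\langle v,\dd I\rangle_U$ for a predictable process $v$.
\end{lemma}

\begin{proof}
We may assume $|f|\le1$. The Kunita--Watanabe decomposition is
\[
M=M_0+\int\langle v,\dd I\rangle_U+N,\qquad\langle M\rangle=\int\|v\|_U^2\,\dd\tau+\langle N\rangle,
\]
where $N$ is a square-integrable martingale with $N_0=0$ and $[N,I_i]=0$ for all $i$. By right-continuity at $0$, it suffices to show that $N$ is constant on each interval $[a,b]\subset(0,\infty)$.

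Assume (a). If $f$ depends on finitely many groups of coordinates, Bayes' formula shows that for $\tau>0$ the variable $M_\tau$ is a smooth function of $\tau$ and finitely many coordinates of $V_\tau$. By It\^o's formula, on $[a,b]$ the process $M-M_a$ is a stochastic integral against $I$ plus a continuous process of finite variation. The latter vanishes because $M$ is a martingale. Such $f$ are dense in $L^2(\rho)$, and $f\mapsto N_b$ is continuous in $L^2$. This proves the claim.

Assume (b), and write $\kappa_\tau=\kappa(\Law(X_0\mid V_\tau))$. We first identify $v$. Apply Lemma~\ref{lem:girsanov} to the posterior proportional to $(2+f)\rho$. Its density process is proportional to $2+M$, so $\theta_i=v_i/(2+M_-)$. On the other hand, Bayes' formula gives $\theta_{\tau,i}=\Cov(f(X_0),X_{0,i}\mid V_\tau)/(2+M_{\tau-})$. Here the conditional law of $X_0=(V_\tau-B_\tau)/\tau$ has finite second moments a.s. Hence
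\[
v_{\tau,i}=\Cov(f(X_0),X_{0,i}\mid V_\tau)\qquad\dd\tau\otimes\PP\text{-a.e.}
\]

Fix $\eps>0$. For almost every $\tau$ we have $M_\tau=\E[f(X_0)\mid\F^0_\tau]$ and $M_{\tau+\eps}=\E[f(X_0)\mid\F^0_\tau,\,V_{\tau+\eps}-V_\tau]$. By \eqref{eq:channel},
\[
(V_{\tau+\eps}-V_\tau)/\sqrt\eps=\sqrt\eps X_0+G,
\]
where $G\sim\Nn(0,C)$ is independent of $(X_0,\F^0_\tau)$. Conditionally on $\F^0_\tau$, apply Lemma~\ref{lem:snr} to the first $n$ coordinates, and let $n\to\infty$ using martingale convergence. Since the left-hand side below is also at most $1$, we get
\begin{equation}\label{eq:incr}
\E\big[(M_{\tau+\eps}-M_\tau)^2\mid\F^0_\tau\big]^{1/2}\le\sqrt\eps\,\|v_\tau\|_U+\min(\sqrt2\,\kappa_\tau\eps,1).
\end{equation}

For $K>0$ let $\zeta=b\wedge\inf\{\tau\ge a:\int_a^\tau\kappa_r\,\dd r\ge K\}$. The event $\{\tau<\zeta\}$ belongs to $\F^0_\tau$ up to a null set. Divide \eqref{eq:incr} by $\sqrt\eps$ and take the $L^2(\dd\tau\otimes\PP)$ norm over $\{a\le\tau<\zeta\}$:
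\[
\Big(\E\int_a^\zeta\frac{\langle M\rangle_{\tau+\eps}-\langle M\rangle_\tau}{\eps}\,\dd\tau\Big)^{1/2}
\le\Big(\E\int_a^\zeta\|v_\tau\|_U^2\,\dd\tau\Big)^{1/2}+\Big(\E\int_a^\zeta\min(2\kappa_\tau^2\eps,\eps^{-1})\,\dd\tau\Big)^{1/2}.
\]
The last integrand is at most $\sqrt2\,\kappa_\tau$, and $\int_a^\zeta\kappa_\tau\,\dd\tau\le K$. So the last term tends to $0$ as $\eps\to0$, by dominated convergence. On the left, the inner integral tends to $\langle M\rangle_\zeta-\langle M\rangle_a$, because $\langle M\rangle$ is right-continuous. Fatou's lemma gives
\[
\E[\langle M\rangle_\zeta-\langle M\rangle_a]\le\E\int_a^\zeta\|v_\tau\|_U^2\,\dd\tau<\infty,
\]
and hence $\langle N\rangle_\zeta=\langle N\rangle_a$. By (b), almost surely $\zeta=b$ for all large $K$. So $N$ is constant on $[a,b]$.
\end{proof}

\begin{lemma}\label{lem:prp}
Let $\rho$ satisfy \textup{(a)} or \textup{(b)} of Setting~\ref{set:B}. Then every martingale $R$ is continuous and has the form $R_0+\int\langle\phi,\dd I\rangle_U$.
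\end{lemma}

\begin{proof}
Let $N$ be a square-integrable martingale with $N_0=0$ and $[N,I_i]=0$ for all $i$. For $f$ and $M$ as in Lemma~\ref{lem:filter}, the product $MN$ is a martingale. Hence, for $\tau<\tau'$ and $E\in\F_\tau$,
\[
\E[f(X_0)\mathbf 1_E(N_{\tau'}-N_\tau)]=\E[\mathbf 1_E(M_{\tau'}N_{\tau'}-M_\tau N_\tau)]=0 .
\]
So $N$ remains a martingale for the filtration $\sigma(X_0)\vee\F_\tau$. By \eqref{eq:channel}, this is up to null sets the filtration generated by $X_0$ and the independent Wiener process $B$. The Brownian martingale representation theorem gives $N=\int\langle\varphi,\dd B\rangle_U$ for some $\varphi$. Since $B-I$ is continuous and of finite variation, $\int\varphi_i\,\dd\tau=[N,B_i]=[N,I_i]=0$. Thus $N=0$.

By the Kunita--Watanabe decomposition, the lemma holds for square-integrable martingales. On a bounded interval, any martingale is a uniform limit in probability of bounded martingales, by Doob's maximal inequality. It is therefore continuous, and localising $R-R_0$ completes the proof.
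\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $\PP^y\ll\PP\ll\PP^\rho$ on each $\F_\tau$. Let $R$ and $R^y$ be the density processes of $\PP$ and $\PP^y$ with respect to $\PP^\rho$. By Lemma~\ref{lem:prp} they are continuous and are stochastic integrals against $I^\rho$. Continuity implies that they are also the densities on $\F^0_\tau$ for $\tau>0$. Hence $R^y_\tau/R_\tau=h^y(t,X_t)$ $\PP^y$-a.s., and both processes stay positive $\PP^y$-a.s.

Put $\alpha=m-m^\rho$ and $\alpha^y=m^y-m^\rho$. Lemma~\ref{lem:girsanov}, applied with the prior $\rho$, identifies the integrands. It gives, $\PP^y$-a.s.,
\[
\dd R=R\,\langle\alpha,\dd I^\rho\rangle_U,\qquad\dd R^y=R^y\langle\alpha^y,\dd I^\rho\rangle_U,
\]
where $\|\alpha\|_U^2$ and $\|\alpha^y\|_U^2$ are locally integrable. We have $\theta=\alpha^y-\alpha$ and $\dd I^\rho=\dd I^y+\alpha^y\dd\tau$. It\^o's formula gives
\[
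\dd\log\frac{R^y}{R}=\langle\theta,\dd I^\rho\rangle_U-\tfrac12\big(\|\alpha^y\|_U^2-\|\alpha\|_U^2\big)\dd\tau=\langle\theta,\dd I^y\rangle_U+\tfrac12\|\theta\|_U^2\,\dd\tau .
\]
Returning to the original clock yields \eqref{eq:ito}.

If $\pi^y\ll\pi$, let $t\downarrow0$ along a sequence. The left-hand side of \eqref{eq:ito} converges to $\log h^y(0,X_0)$ by martingale convergence. The integrals converge by Theorem~\ref{thm:main}(iv). If moreover $\KL(\pi^y\|\pi)<\infty$, the stochastic integral is square integrable by \eqref{eq:energy}. Taking $\PP^y$-expectations at $t=0$ then gives $\Delta_T=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:defect}}\label{app:defect}

\begin{proof}
By \eqref{eq:energy}, $u$ belongs to the Hilbert space $\mathcal K=L^2((0,T)\times\Hs,\ \pi^y_t(\dd x)\,\dd t;\ U)$. Hence \eqref{eq:klw} holds for every bounded $w$, and completing the square gives \eqref{eq:floor}.

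The image measure $\Pi_n\pi$, viewed as a prior on $\Hs$, satisfies Setting~\ref{set:B}(a) with $\rho=\Pi_n\pi$. Its guidance term for the posterior $\Pi_n\pi^y$ is $u^{(n)}$. Theorem~\ref{thm:exact} therefore gives the finite-dimensional identity \eqref{eq:debruijn} without moment assumptions:
\[
\tfrac12\|u^{(n)}\|_{\mathcal K}^2=\KL(\Pi_n\pi^y\|\Pi_n\pi)-\KL(\Pi_n\pi^y_T\|\Pi_n\pi_T).
\]
Relative entropy converges along increasing $\sigma$-fields. So the right-hand side tends to
\[
\KL(\pi^y\|\pi)-\KL(\pi^y_T\|\pi_T)=\Delta_T+\tfrac12\|u\|_{\mathcal K}^2 .
\]
In particular, $(u^{(n)})$ is bounded in $\mathcal K$. By Section~\ref{sec:setup} and $\pi^y_t\ll\pi_t$, each coordinate of $u^{(n)}$ converges a.e.\ to the corresponding coordinate of $u$. Hence $u^{(n)}\to u$ weakly in $\mathcal K$, and
\[
\lim_{n\to\infty}\|u^{(n)}-u\|_{\mathcal K}^2=\lim_{n\to\infty}\|u^{(n)}\|_{\mathcal K}^2-\|u\|_{\mathcal K}^2=2\Delta_T .
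\]
This is \eqref{eq:galerkin}.
\end{proof}

\end{document}
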